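# A Short Proof of the Time Complexity of Token-based Function Computation with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the TCM algorithm of Salehkaleybar and Golestani, tokens carry the values of the nodes through a network and merge when they meet. A token walks at random, with rate $p_{send}$, until it finds the trail of a token with a larger identifier, and then chases along that trail. The main theorem on this algorithm states that, for $p_{send}=1/2$, its average running time in the complete graph on $n$ nodes is $O(\sqrt{n\log n})$. We give a short, elementary proof that holds for every fixed $p_{send}\in(0,1)$ and has explicit constants. It needs no information about the distribution of a chasing token's trajectory. For fixed $p_{send}\in(0,1)$, the method also gives the same bound for all but a vanishing proportion of Erdős–Rényi graphs with edge probability at least $2\log(n)/n$, and the bound $O(n)$ in the two-dimensional square torus.

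## I. Introduction

Many network protocols need the sum, average or maximum of values held by different nodes. Such a function can be computed along a spanning tree [2], but the tree must be built and maintained. Gossip algorithms [3] use only local exchanges, at the price of many messages.

Token-based algorithms save messages by letting only the holders of tokens transmit. In the Coalescing Random Walk (CRW) algorithm [4], every node releases a token, the tokens walk at random, and two tokens merge when they meet. The last few meetings are slow, and the average running time in the complete graph is of order $n$.

Salehkaleybar and Golestani [1] accelerated this process with their "Token-based function Computation with Memory" (TCM) algorithm. Every node keeps a pointer in the direction taken by the largest token it has seen, and smaller tokens follow the pointers. Their main result [1, Theorem III.2] bounds the average running time in complete graphs by $O(\sqrt{n\log n})$.

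The proof in [1, Appendix B], which is the only one we know of, follows each token until it meets the trail of the largest token. This is delicate, because the steps of a chasing token are dictated by the past of other tokens. The argument describes the trajectory as a "weakly self-avoiding walk" and estimates the overlap of two trails. It also uses several large deviation bounds, and a cover time bound for an exceptional event.

In this paper, we exchange the roles and let the largest token do the hitting. We first wait until it is the only token that still walks at random. From then on, the pointers lead from every other token to the largest one along a path of distinct nodes. If this path is short, the chase ends quickly. If it is long, it is a large target, and the largest token soon jumps onto its initial part and cuts it short. It does not matter how the path was formed.

Some ingredients come from earlier work. The use of the largest token's trail as a trap, the final race between two Poisson processes, and the union bound over tokens all appear in [1]. With one walking token, the pointers evolve as the tree-valued Markov chain of Anantharam and Tsoucas [5], Broder [6] and Aldous [7]. The way a path grows and is cut in that chain underlies the Rayleigh process of Evans, Pitman and Winter [8]. Our proof of the main theorem assumes no result from these papers.

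Our contributions, each for a fixed $p_{send}\in(0,1)$, are the following:

- We prove the $O(\sqrt{n\log n})$ bound in complete graphs by adding up four waiting times (Theorem III.1).
- We prove the same bound for Erdős–Rényi graphs with edge probability at least $2\log(n)/n$, with probability tending to one over the graph (Proposition III.1). The argument for this case in [1] is heuristic.
- We prove the bound $O(n)$ in the $\sqrt n\times\sqrt n$ torus (Proposition III.2), where [1] gives a heuristic argument for $O(n\log\log n)$.

Section II describes the algorithm and its pointers. Section III contains the whole proof for complete graphs and states the two extensions. Section IV concludes. The appendices concern only the extensions.

## II. The TCM Algorithm

### A. System model

The network is a connected undirected graph on $n\ge2$ nodes. The nodes have independent Poisson clocks of rate one, and transmissions take no time. Initially every node holds one token. The tokens have distinct identifiers (UIDs), assigned arbitrarily, and we identify a token with its UID. The values carried by the tokens do not affect their motion, so we omit them. We write $p=p_{send}\in(0,1)$, and logarithms are natural.

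### B. Description of the TCM algorithm

Node $u$ stores a pointer $path(u)$ and the largest UID it has seen, $memory(u)$. A token at $u$ is a *walker* if its UID equals $memory(u)$, and a *chaser* otherwise. These are the random walk and chasing modes of [1]. When the clock of $u$ ticks:

- A walker at $u$ stays with probability $1-p$. Otherwise it chooses a uniformly random neighbor, writes it in $path(u)$, and moves there.
- A chaser at $u$ moves to $path(u)$ and leaves the pointer unchanged.

When two tokens are at the same node, the larger absorbs the smaller. We call the largest token the *leader*. It is always a walker, so it performs a simple random walk with jump rate $p$. As in [1, Definition III.1], the running time $T_{run}$ is the time at which the last of the other tokens is absorbed.

Distinct tokens occupy distinct nodes, and Poisson clocks are memoryless. We may therefore attach the clocks and the random choices to the tokens instead of the nodes. We let the clock of an absorbed token keep running.

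### C. Structure of the pointers

**Lemma II.1.** *At all times:*

*(a) Following the pointers from any node leads to a node that holds a walker, without repeating a node.*

*(b) A chaser never becomes a walker again.*

*Proof.* Let $s(u)$ be the latest time at which token $memory(u)$ arrived at $u$, counting its initial placement as an arrival at time zero. Order the labels $(memory(u),s(u))$ lexicographically.

Suppose that $u$ holds no walker, and let $x=memory(u)$. Token $x$ was not absorbed at $u$, since no larger token has been there. So it has left $u$, and its last departure set $path(u)$ to some node $v$. All later visitors were chasers and kept this pointer. Token $x$ reached $v$ after time $s(u)$. Hence either $memory(v)>x$, or $memory(v)=x$ and $s(v)>s(u)$. Thus the label strictly increases along the pointer, which proves (a).

A chaser moves only along such pointers, and memories never decrease. So the memory at its current node always exceeds its UID, which proves (b). ∎

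**Definition II.1.** Let $S$ be the first time at which the leader is the only walker. By Lemma II.1, at every time from $S$ on, the pointers lead from any node $v_0$ through distinct nodes $v_0,v_1,\dots,v_d$ to the leader's node $v_d$. We call this the *route* of $v_0$, or of the token at $v_0$, and $d$ its *length*.

A jump of the leader changes only the pointer of $v_d$. Routes therefore obey two rules:

- **(R1)** If the leader jumps to $v_j$ with $j<d$, the length becomes $j$. If it jumps anywhere else, the length becomes $d+1$.
- **(R2)** A move of a chaser shortens its own route by one and changes no pointer.

## III. Performance Analysis of the TCM Algorithm

Table I summarizes the bounds. We treat complete graphs first.

**Table I.** Average running time of the TCM algorithm for fixed $p\in(0,1)$.

| | Complete graphs | Erdős–Rényi model, edge probability $\ge 2\log(n)/n$ | Square torus |
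|---|---|---|---|
| [1] | $O(\sqrt{n\log n})$ for $p=1/2$ | $O(\sqrt{n\log n})$, heuristic | $O(n\log\log n)$, heuristic |
| This paper | $O(\sqrt{n\log n})$ | $O(\sqrt{n\log n})$, with high probability over the graph | $O(n)$ |

### A. Time complexity of the TCM algorithm in complete graphs

We use the union bound in the following standard form, which requires no independence.

**Lemma III.1.** *Let $K\ge1$ and $\mu>0$. If at most $n$ nonnegative random variables $Y_i$ satisfy $\Pr\{Y_i>t\}\le Ke^{-\mu t}$ for all $t\ge0$, then*
$$\mathbb E\{\max_i Y_i\}\le\frac{1+\log(nK)}{\mu}.$$

*Proof.* The left side is at most $\int_0^\infty\min(1,nKe^{-\mu t})\,dt$, which equals the right side. ∎

**Theorem III.1.** *In the complete graph on $n$ nodes, for every $p\in(0,1)$ and every integer $1\le\ell\le n/2$,*
$$
\mathbb E\{T_{run}\}\le\frac{2\ell}{p}+\frac{2n(1+\log n)}{p\ell}+\frac{1+\log n+\frac{\ell}{2}\log\frac1p}{(1-\sqrt p)^2}.\tag{1}
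$$
*In particular, $\mathbb E\{T_{run}\}=O(\sqrt{n\log n})$ for fixed $p$.*

*Proof.* Put $\mu=p\ell/n$. A walker jumps into any set of $\ell$ nodes other than its own at rate $p\ell/(n-1)\ge\mu$.

*Step 1: The leader visits $\ell$ nodes.* While it has visited $j<\ell$ nodes, it finds a new one at rate $p(n-j)/(n-1)\ge p/2$. So the time $\sigma$ at which it has visited $\ell$ nodes satisfies $\mathbb E\{\sigma\}\le2\ell/p$.

*Step 2: The other tokens stop walking.* From time $\sigma$ on, these $\ell$ nodes have the leader's UID in memory. Any other walker is therefore outside this set, and ceases to be a walker when it jumps in. It is still a walker at time $\sigma+t$ with probability at most $e^{-\mu t}$. By Lemma III.1,
$$\mathbb E\{S\}\le\frac{2\ell}{p}+\frac{1+\log n}{\mu}.\tag{2}$$

*Step 3: The leader cuts the routes.* For each token $x$ other than the leader, let $S+A_x$ be the first time from $S$ on at which $x$ has been absorbed or has a route of length less than $\ell$. Until then, the first $\ell$ nodes of its current route are distinct and do not hold the leader. Whichever nodes they are, the leader jumps onto one of them at rate at least $\mu$. By (R1), such a jump ends the wait. Hence $\Pr\{A_x>t\}\le e^{-\mu t}$, and
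$$\mathbb E\{\max_x A_x\}\le\frac{1+\log n}{\mu}.\tag{3}$$

*Step 4: The chasers catch up.* Let $B_x\ge0$ be the time for which $x$ survives after the stopping time $S+A_x$. In the $t$ time units after $S+A_x$, let $N$ count the ticks of the clock of $x$, and let $M$ count the jumps of the leader. These are independent Poisson variables with means $t$ and $pt$. If $B_x>t$, then (R1) and (R2) give $\ell+M-N\ge0$. By Markov's inequality with $z=p^{-1/2}>1$,
$$
\Pr\{B_x>t\}\le\mathbb E\{z^{\ell+M-N}\}=z^\ell e^{pt(z-1)+t(1/z-1)}=p^{-\ell/2}e^{-(1-\sqrt p)^2t}.
$$
Lemma III.1 now gives
$$\mathbb E\{\max_x B_x\}\le\frac{1+\log n+\frac\ell2\log\frac1p}{(1-\sqrt p)^2}.\tag{4}$$

Since $T_{run}\le S+\max_xA_x+\max_xB_x$, adding (2), (3) and (4) proves (1). For $n\ge9$ we may take $\ell=\lfloor\sqrt{n\log n}\rfloor$, and then each term of (1) is $O(\sqrt{n\log n})$. ∎

For $p=1/2$, the case of [1, Theorem III.2], the bound is below $13\sqrt{n\log n}$ for large $n$.

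**Remark III.1.** Step 4 does not use the topology. In any connected graph, suppose that all routes have length at most $h$ at a stopping time $\tau\ge S$, where $h$ is known at time $\tau$. Given the past, the mean remaining running time is then at most the right side of (4) with $h$ in place of $\ell$. For fixed $p$, this is $O(h+\log n)$.

### B. Time complexity of the TCM algorithm in the Erdős–Rényi model

Steps 1–3 need only that a random walk hits large sets quickly, and a spectral gap guarantees this. Let $P$ be the transition matrix of simple random walk on the network, and let $\pi$ be its stationary distribution. The spectral gap is one minus the second largest eigenvalue of $P$.

**Proposition III.1.** *Fix $p\in(0,1)$ and $a,\gamma>0$. In connected graphs with $\min_v\pi(v)\ge a/n$ and spectral gap at least $\gamma$, we have $\mathbb E\{T_{run}\}=O(\sqrt{n\log n})$, with a constant depending only on $p$, $a$ and $\gamma$.*

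*In particular, there is a constant $C_p$ such that an Erdős–Rényi graph $G$ with edge probability $q\ge2\log(n)/n$ satisfies $\mathbb E\{T_{run}\mid G\}\le C_p\sqrt{n\log n}$ with probability tending to one.*

*Proof.* See Appendix A. ∎

### C. Time complexity of the TCM algorithm in torus networks

Every route has length less than $n$. For a linear bound, it is therefore enough to estimate $S$.

**Proposition III.2.** *For fixed $p\in(0,1)$, in the $L\times L$ torus with $n=L^2$ and $L\ge3$, we have $\mathbb E\{T_{run}\}=O(n)$.*

*Proof.* See Appendix B. ∎

**Remark III.2.** These results imply the gains in time over the CRW algorithm announced in [1]. Let $\pi_{\max}=\max_v\pi(v)$. Two independent rate-one walks started from $\pi$ coincide initially with probability at most $\pi_{\max}$. Up to time $t$, the mean number of jumps of one onto the other is at most $2t\pi_{\max}$. Since CRW starts a token at every node, it finishes by time $t$ with probability at most $(1+2t)\pi_{\max}$.

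In complete graphs, and with high probability in the Erdős–Rényi graphs above, $\pi_{\max}=O(1/n)$ (see Appendix A). So CRW takes average time $\Omega(n)$, and the gain is $\Omega(\sqrt{n/\log n})$. In the torus, CRW takes average time $\Theta(n\log n)$ [9], so the gain is $\Omega(\log n)$.

## IV. Conclusions

Once the leader is the only walker, the pointers form a tree directed toward it, and its own jumps cut the long routes. This observation reduces the $O(\sqrt{n\log n})$ bound in complete graphs to four elementary waiting times. With standard random walk estimates, the same division into stages handles the Erdős–Rényi and torus networks of Section III. We have not considered message complexity or node failures, and we do not claim that the factor $\sqrt{\log n}$ is necessary.

## Appendix A

*Proof of Proposition III.1.* Let $\ell=\lfloor\sqrt{n\log n}\rfloor$, and take $n$ large enough that $\ell\le n/4$. Put $K=\sqrt{n/a}$ and $\mu=p\gamma a\ell/n$, so that $\log(n)/\mu=O(\ell)$.

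We first recall a standard hitting estimate (cf. [10, Ch. 3]). Let $U$ be a set of $\ell$ nodes. Let $g_t(u)$ be the probability that a rate-$p$ walk from $u$ avoids $U$ up to time $t$. In $L^2(\pi)$, any function $f$ vanishing on $U$ satisfies
$$\langle f,(I-P)f\rangle\ge\gamma\operatorname{Var}_\pi(f)\ge\gamma\,\pi(U)\|f\|^2,$$
where the second inequality is Cauchy–Schwarz. The function $g_t$ vanishes on $U$ and solves $\partial_tg_t=-p(I-P)g_t$ outside $U$. Hence $\partial_t\|g_t\|^2\le-2\mu\|g_t\|^2$, and
$$g_t(u)\le\pi(u)^{-1/2}\|g_t\|\le Ke^{-\mu t}.\tag{5}$$

We now repeat the four steps of Theorem III.1.

*Step 1.* Choose $U$ uniformly among the sets of $\ell$ nodes, independently of the leader. If the leader has visited fewer than $\ell$ nodes by time $t$, then $U$ misses all of them with probability at least
$$(1-2\ell/n)^\ell\ge e^{-4\ell^2/n}\ge n^{-4}.$$
So (5) gives $\Pr\{\sigma>t\}\le n^4Ke^{-\mu t}$, and $\mathbb E\{\sigma\}=O(\ell)$ by Lemma III.1.

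*Step 2.* Apply (5) to each other walker at time $\sigma$, with $U$ the set visited by the leader. Lemma III.1 gives $\mathbb E\{S\}=O(\ell)$.

*Step 3.* For each node $v$ whose route at time $S$ has length at least $\ell$, let $U_v$ be the set of the first $\ell$ nodes of that route. Let $W$ be the time after $S$ that the leader needs to enter all these sets. By (5) and Lemma III.1, $\mathbb E\{W\}=O(\ell)$.

The pointers in $U_v$ do not change before the leader enters $U_v$. At that moment the route of $v$ therefore has length less than $\ell$. By (R1), all routes at time $S+W$ have length at most $\ell+J$, where $J$ counts the jumps of the leader in $(S,S+W]$. Optional stopping gives $\mathbb E\{J\}=p\,\mathbb E\{W\}=O(\ell)$.

*Step 4.* By Remark III.1 with $h=\ell+J$, the mean remaining time is $O(\ell)$. This proves the first claim.

For the Erdős–Rényi graph, put $\bar d=(n-1)q$. The Chernoff bound shows that all degrees lie in $[\bar d/10,\,3\bar d]$, except with probability at most $2ne^{-2\bar d/3}=o(1)$. In that case $1/(30n)\le\pi(v)\le30/n$ for all $v$. The graph is also connected with probability tending to one [11].

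Finally, we use [12, Theorem 1.1]: if $\delta>0$ is fixed and $q\ge(\frac12+\delta)\log(n)/n$, then, with probability tending to one, all nonzero eigenvalues of the normalized Laplacian of the giant component are within $O(\bar d^{-1/2})$ of one. In a connected graph, these are the nonzero eigenvalues of $I-P$. So the first claim applies with $a=1/30$ and $\gamma=1/2$. ∎

## Appendix B

*Proof of Proposition III.2.* We show by the second moment method that the trails of two nearby walkers are likely to cross. We then pair nearby walkers, a standard device for coalescing random walks (cf. [13]). All constants may depend on $p$.

Let $Q_t(z)$ be the probability that a rate-$p$ simple random walk on $\mathbb Z^2$ has displacement $z$ at time $t$. The local central limit theorem [14, Ch. 2] gives constants $c_1,c_2>0$ such that
$$Q_t(z)\le c_2/t\ \text{ for all } t>0 \text{ and } z,\qquad Q_t(z)\ge c_1/t\ \text{ for } t\ge1 \text{ and } \|z\|_\infty\le\sqrt t.$$

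**Lemma B.1.** *There is a constant $c\in(0,1]$ with the following property. Let $r\ge1$, and let $X,Y$ be independent rate-$p$ walks on $\mathbb Z^2$ from given points with $\|X_0-Y_0\|_\infty\le r$. With probability at least $c$, we have $X_s=Y_t$ for some $0\le s\le t\le2r^2$.*

*Proof.* Let $I$ be the area of the set of $(s,t)\in[0,r^2]\times[r^2,2r^2]$ with $X_s=Y_t$. In this square,
$$\Pr\{X_s=Y_t\}=Q_{s+t}(X_0-Y_0)\ge\frac{c_1}{3r^2},$$
so $\mathbb E\{I\}\ge c_1r^2/3$.

Take two points $(s,t)$ and $(s',t')$ of the square with $t\le t'$. Both belong to the set exactly when $X_{s'}-X_s=Y_{t'}-Y_t$ and $Y_t=X_s$. Since $Y_t$ is independent of the pair $(X,\,Y_{t'}-Y_t)$, this has probability at most
$$Q_{|s-s'|+|t-t'|}(0)\cdot\frac{c_2}{r^2}\le\frac{c_2^2}{r^2\,(|s-s'|+|t-t'|)}.$$
The function $1/(|s-s'|+|t-t'|)$ is integrable on $[0,1]^4$, so rescaling by $r^2$ gives $\mathbb E\{I^2\}=O(r^4)$. The lemma follows from $\Pr\{I>0\}\ge(\mathbb E\{I\})^2/\mathbb E\{I^2\}$. ∎

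Consider two walkers $x>y$ in the torus whose coordinates differ by at most $r$. As long as they are walkers, they follow the projections of two such walks $X$ and $Y$. A walker cannot be at a node already visited by a larger token. So, with probability at least $c$, at least one of the two ceases to be a walker within time $2r^2$.

Now divide time into rounds. A round that starts with $k\ge2$ walkers lasts $16n/k$ time units. At its start, put $b=\lfloor\sqrt{k/2}\rfloor$ and $r=L/b\ge1$. Since $b\ge\frac12\sqrt{k/2}$, the round lasts at least $2r^2$. Split the torus into $b^2$ boxes, within each of which the coordinates differ by at most $r$. Pairing the walkers inside each box gives at least $(k-b^2)/2\ge k/4$ disjoint pairs.

Let $k'$ be the number of walkers at the end of the round. By Lemma II.1(b), no new walkers appear. Given the past, we therefore have $\mathbb E\{k'\}\le(1-c/4)k$, and Jensen's inequality yields
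$$\mathbb E\Big\{\frac1{k'}\Big\}-\frac1k\ \ge\ \frac{c}{4k}\ =\ \frac{c}{64n}\cdot\frac{16n}{k}.$$
The last factor is the duration of the round. Over all rounds, the reciprocal of the number of walkers increases by at most one. Taking expectations and summing over the rounds gives $\mathbb E\{S\}\le64n/c$. Remark III.1 with $h=n$ then gives $\mathbb E\{T_{run}\}=O(n)$. ∎
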